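# Order-Optimal Scheduling at Every Load and Scale for Regular Power-of-Two Multiserver-job Workloads

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiserver job holds several of a system's $k$ servers at once. When $k$ and all server needs are powers of two, ServerFilling-SRPT is known to minimize mean response time as the load tends to 1 with $k$ fixed. That guarantee degrades linearly in $k$, so it leaves the optimum in a large system undetermined.

We determine the optimum in the power-of-two setting up to a constant factor, for every stable load, every $k$, and every distribution of server needs. We assume Poisson arrivals, known durations, free preemption, and a *regular* workload: either durations have a common scale across server needs, or size is independent of server need, in each case with a bounded moment of order above two. The optimum is of order
$$E[T^{\text{SRPT-1}}]+E[\chi D].$$
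Here SRPT-1 is the resource-pooled queue, $D$ is a job's duration, and $\chi$ is an explicit *packing slowdown*. A new policy, Paced-SRPT, attains this order. In contrast, every work-conserving policy, including ServerFilling-SRPT, can be worse than optimal by a factor $\Omega(k^{1/3})$, even when all durations are equal.

Without regularity, the formula holds up to a factor polylogarithmic in the inverse spare capacity and the size variability, and no constant factor suffices.

## 1 Introduction

### 1.1 Multiserver jobs on many servers

In the multiserver-job (MSJ) model, a job asks for $K$ of the $k$ servers and must hold them together for a total time $D$. Its *size* is $S=KD/k$. The model is meant to describe computing clusters, where $k$ is large and $K$ varies widely. In Google's Borg trace, requests span five orders of magnitude [1, 2].

Grosof, Scully, Harchol-Balter and Scheller-Wolf [1] proved the first heavy-traffic optimality result for mean response time in this model. They compare their ServerFilling-SRPT policy with SRPT-1, a single server that has the capacity of all $k$ servers and serves the job of least remaining size. With arrival rate $\lambda$, load $\rho$, and power-of-two needs, the gap in mean response time is
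$$O\!\left(\frac{k}{\lambda}\Big(1+\ln\frac1{1-\rho}\Big)\right).$$
Under a moment condition, this is negligible as $\rho\to1$ with $k$ fixed. At a given load, however, it certifies only an approximation ratio of order $k$.

### 1.2 The challenges of scheduling at scale

Removing the dependence on $k$ faces two obstacles.

- **The standard lower bounds are too weak.** Let every duration be 1, and let $\epsilon\le1/4$. Suppose jobs that need the whole machine bring load $1-2\epsilon$, and single-server jobs bring load $\epsilon$. For $k\ge\epsilon^{-2}$, both $E[D]$ and $E[T^{\text{SRPT-1}}]$ are at most 1. Our results show that the optimum is $\Theta(1/\epsilon)$.
- **Filling the servers can be harmful.** A policy that never idles a server while a job waits tends to leave its spare capacity in large, rare blocks. Jobs with small needs would benefit from small, frequent gaps.

This leads to the question we study:

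> *What is the optimal mean response time when both the load and the number of servers are arbitrary, and which policy attains it?*

### 1.3 The packing slowdown and Paced-SRPT

Call $K/k$ a job's *width*. Let $\sigma_j$ be one minus the load of the jobs wider than $2^{-j}$. The *packing slowdown* of a job of width $2^{-\ell}$ is
$$\chi=\max_{0\le j\le \ell}\frac{2^{-j}}{\sigma_j}.$$
Jobs wider than $2^{-j}$ leave capacity $\sigma_j$ on average, but only in pieces larger than $2^{-j}$. A narrower job can therefore run during at most a fraction $\sigma_j/2^{-j}$ of the time.

For regular power-of-two workloads (Definition 3.1), with known durations and free preemption, we prove
$$E[T^{\mathrm{OPT}}]=\Theta\big(E[T^{\text{SRPT-1}}]+E[\chi D]\big).$$
The constants depend only on the moment bound in the definition of regularity. For example, one pair of constants covers identically distributed exponential durations for every $k$, every $\rho<1$, and every distribution of needs.

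The upper bound is attained by Paced-SRPT. This policy serves most of the load at nearly constant rates and applies SRPT only to a thin slice of the largest jobs.

### 1.4 Two generalizations

For any power-of-two workload with $E[S^2]<\infty$, the formula is correct up to a polylogarithmic factor that does not involve $k$ (Section 5).

The constant-factor result also extends to regular workloads whose needs do not divide $k$. Here we require each multiserver job to be narrow compared with the capacity left by jobs of similar or greater width (Appendix B).

### 1.5 Proof techniques: overlap counting and pacing

The lower bound counts pairs of jobs that are in service together. If a class can run only rarely, it must run in large batches. Large batches create many overlapping pairs. A job can overlap with an earlier job only if it finds that job on arrival, so arrivals must find many jobs present.

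The upper bound has two steps. A packing lemma first reduces the server constraint to simple conditions on service rates. We then meet those conditions by *pacing*. Each paced class receives a rate close to its load, corrected slightly by a counter of its arrived work. The remaining capacity is always small, so a few large jobs can absorb it.

### 1.6 Comparison with other policies

| Policy | Server needs | Regime | Guarantee |
|---|---|---|---|
| ServerFilling-SRPT [1] | Powers of two | $k$ fixed, $\rho\to1$ | Asymptotically optimal under a moment condition |
| Smallest Equalizing Bucket [8] | General | Fixed system, heavy traffic | Asymptotically optimal under pooling, independence and boundedness conditions |
| Smallest-Need-First [9] | Below the spare capacity | $k\to\infty$, a fixed number of exponential types | Order-optimal mean waiting time under traffic conditions |
| **Paced-SRPT** | Powers of two | All $k$, all $\rho<1$ | Order-optimal mean response time for regular workloads |

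### 1.7 Summary of contributions and outline

- Section 3 proves the packing lemma and defines Paced-SRPT.
- Section 4 proves the lower bound, the matching upper bound for regular workloads, and the $\Omega(k^{1/3})$ separation for work-conserving policies.
- Section 5 treats irregular workloads.
- Appendix A proves an estimate for counters, and Appendix B treats needs that do not divide $k$.

## 2 Prior work

### 2.1 Single-server-job models

SRPT is optimal on one server [4]. Under moment conditions, its multiserver version and the multiserver Gittins policy are optimal in the heavy-traffic M/G/$k$ [5, 6]. Wang and Grosof [7] give M/G/$k$ lower bounds that improve on resource pooling. In the M/G/$k$ our packing slowdown is always 1, so the effect studied here requires jobs of different widths.

### 2.2 Multiserver-job model

The closest work is [1], which builds on ServerFilling [3]. We use its model and its SRPT-1 benchmark. Xie, Scully, Righter and Grosof [8] extend heavy-traffic optimality to generalized switches, under the conditions in the table. Both papers hold the system fixed while the load increases.

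Hong and Wang [9] let $k$ and the needs grow. They require the largest need to be at most a fixed fraction of the mean number of idle servers. In that regime their waiting-time results are finer than ours. Our power-of-two results allow jobs that need the whole machine.

Grosof and Ayhan [10] analyze first-come first-served scheduling with such whole-machine jobs. Wang and Grosof [11] solve a nonpreemptive two-class model in which small jobs are always available. For adversarial arrivals, Vaze [12] shows that the competitive ratio must grow linearly in $k$.

We know of no earlier characterization of the optimal MSJ mean response time that is uniform in $k$, the load, and the distribution of needs.

### 2.3 Techniques we build on

We count jobs by integrating relevant work, which is the WINE identity of [6]. Lemma 4.8 looks back to the last time few relevant jobs were present, as in [5]. Grouping jobs by size and tracking the work of each group appears in [15] and, in another form, in [8].

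Holding jobs back to avoid later idleness is the safety-stock idea from network control [16]. Overlap counting is related to quadratic performance bounds for queueing networks [17]. Our rounding step is a standard form of dependent rounding [18].

## 3 Setting

### 3.1 Multiserver-job model

Jobs arrive to an initially empty system as a Poisson process of rate $\lambda$. Their needs and durations $(K,D)$ are i.i.d., with $D>0$. A job has width $w=K/k$ and size $S=wD$. The jobs in service must have total width at most 1, and the remaining size of each falls at a rate equal to its width. Preemption is free.

The *load* of a set of job types is $\lambda E[S;\text{the job is in the set}]$. The total load is $\rho<1$, and $\epsilon=1-\rho$.

A policy learns $(K,D)$ when a job arrives. It may randomize, and it may know $\lambda$ and the law of $(K,D)$. It does not see future arrivals. With $N(t)$ the number of jobs present, define
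$$E[N]=\limsup_{t\to\infty}\frac1t\int_0^tE[N(s)]\,ds,\qquad E[T]=E[N]/\lambda .$$
By Little's law, this agrees with the usual mean response time in an ergodic system. We write $E[T^{\mathrm{OPT}}]$ for the infimum over policies.

SRPT-1 is the unit-speed M/G/1 queue with sizes $S$ under SRPT. Let $N^1=\lambda E[T^{\text{SRPT-1}}]$. A single server can imitate any MSJ schedule, so every policy has $E[N]\ge N^1$ [4].

We use three further known facts. Define
$$\epsilon_r=1-\lambda E[S;S\le r],\qquad f(r)=\frac{\lambda E[\min(S,r)^2]}{2\epsilon_r}.$$
First, by [1, Lemma 4.3 and Appendix A], and because $f$ is nondecreasing,
$$N^1=\int_0^\infty\frac{f(r)}{r^2}\,dr,\qquad f(r)\le rN^1. \tag{1}$$
Second, by [13] and by comparison with processor sharing,
$$\ln(1/\epsilon)\le N^1\le\rho/\epsilon. \tag{2}$$
Third, let $A(s,t)$ be the work arriving in $(s,t]$ from a Poisson stream of jobs with load $\mu$. Let $V$ be the stream's *second-moment rate*, meaning its arrival rate times its mean squared size. For $c>\mu$, the Pollaczek–Khinchine formula gives
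$$E\sup_{0\le s\le t}\big[A(s,t)-c(t-s)\big]\le\frac{V}{2(c-\mu)}. \tag{3}$$

Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 3.2 Packing slowdown and regular workloads

Outside Appendix B we work in the *power-of-two setting*, where $k=2^L$ and every need is a power of two. *Level* $\ell\in\{0,\dots,L\}$ consists of the jobs of width $w_\ell=2^{-\ell}$, and has load $\rho_\ell$. Define
$$\sigma_\ell=1-\sum_{j<\ell}\rho_j,\qquad \chi_\ell=\max_{j\le\ell}\frac{w_j}{\sigma_j},\qquad \Phi=\lambda E[\chi D]=\sum_\ell\frac{\rho_\ell\chi_\ell}{w_\ell},$$
where $\chi$ denotes $\chi_\ell$ at the job's level. We have $1\le\chi_\ell\le1/\sigma_\ell$ and $\rho_\ell\le\sigma_\ell$. Hence $\lambda E[D]\le\Phi<2k$.

**Definition 3.1.** Let $p>2$ and $\Gamma\ge1$. A workload is *$(p,\Gamma)$-regular* if at least one of the following holds.

- **(A) Comparable durations.** For some $d>0$, every need that occurs satisfies $E[D\mid K]\ge d$ and $E[D^p\mid K]\le\Gamma d^p$.
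- **(B) Independent sizes.** $S$ is independent of $K$, and $E[S^p]\le\Gamma E[S]^p$.

Neither condition restricts $k$, $\rho$, or the distribution of $K$. Condition (A) allows a different duration distribution for each need. Condition (B) covers the workloads simulated in [1].

### 3.3 From rates to schedules

Fix $\beta\in(0,1/100]$. The *cap* of a level-$\ell$ job is
$$\kappa_\ell=\frac{\beta w_\ell}{16\chi_\ell}.$$
Suppose finitely many jobs are assigned rates $u_i\ge0$, measured in size per unit time. Let $U_\ell$ be the total rate at level $\ell$, and let $h_\ell=1-\sum_{j<\ell}U_j$. We call the rates *packable* if:

- **(P1)** $\sum_\ell U_\ell\le1$, and $h_\ell\ge\beta\sigma_\ell/2$ at every level;
- **(P2)** every level-$\ell$ job has $u_i\le\kappa_\ell$;
- **(P3)** every level-$\ell$ job has $u_i\le U_\ell/6$.

We need one rounding fact. Given jobs of width at most $w$ and a probability for each, there is a random subset with those inclusion probabilities whose total width is always within $w$ of its mean. If the widths are equal, the number of jobs chosen is the floor or ceiling of its mean.

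To see this, intersect the unit cube with the hyperplane that fixes the mean width. Every vertex of this polytope has at most one fractional coordinate. Write the probability vector as a mixture of vertices, and round that coordinate at random.

**Lemma 3.2 (Packing).** *If the rates are packable, there is a random set of jobs, always of total width at most 1, that contains each level-$\ell$ job $i$ with probability $p_i=u_i/w_\ell$.*

*Proof.* We choose jobs level by level. Let $H_\ell$ be the width left free by the levels before $\ell$. It is a multiple of $w_\ell$ and has mean $h_\ell$. We maintain two invariants:

1. The nonzero values of $H_\ell$ are within a factor 2 of each other.
2. $P(H_\ell>0)\ge\beta/(4\chi_\ell)$.

Both hold for $H_0=1$. They persist through a level with $U_\ell=0$, because $\chi_\ell$ is nondecreasing.

Suppose $U_\ell>0$. Put $X=H_\ell/w_\ell$, $\tau=P(X>0)$, and $a=U_\ell/w_\ell$. By (P1), $a\le E[X]$. Let $q$ be the least nonzero value of $X$, and let $b=\lceil2a/\tau\rceil+2$. For integers $y\ge0$, define
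$$n_y=\min\{(X-y)^+,\,b\}.$$

We claim that $E[n_0]\ge a$. If $b\ge2q$, then $n_0=X$. Otherwise $n_0\ge q$ on $\{X>0\}$ or $n_0=b$ there, so $n_0\ge b/2$ on that event, and $E[n_0]\ge\tau b/2\ge a$.

Let $y$ be the largest integer with $E[n_y]\ge a$. Using an independent coin, let $n$ equal $n_y$ or $n_{y+1}$ so that $E[n]=a$. Given $n$, choose exactly $n$ jobs of this level, including job $i$ with probability $p_in/a$. These are valid probabilities, since (P2) gives $p_i\le\tau/4$ and (P3) gives $p_i\le a/6$, so that
$$p_in/a\le p_i(2/\tau+3/a)\le1 .$$
The chosen jobs fit because $n\le X$. Job $i$ is chosen with overall probability $p_i$.

It remains to check the invariants when $\ell<L$. The remainder $X'=X-n$ satisfies
$$\min\{X,y\}\le X'\le\max\{y+1,X-b\}.$$
If $y\ge q$, then $q\le X'\le2q$ on $\{X>0\}$, and both invariants persist.

If $y<q$, then $a>E[n_{y+1}]\ge\tau\min\{q-y-1,b\}$. As $b>a/\tau$, this gives $q-y-1<a/\tau$, and so $b\ge2(q-y)$. Therefore
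$$y\le X'\le\max\{y+1,2y\}\quad\text{on }\{X>0\}.$$
For $y\ge1$, both invariants persist. For $y=0$, we have $X'\in\{0,1\}$, and
$$P(X'>0)=\frac{h_{\ell+1}}{w_\ell}\ge\frac{\beta\sigma_{\ell+1}}{4w_{\ell+1}}\ge\frac{\beta}{4\chi_{\ell+1}}.\qquad\square$$

Lemma 3.2 lets us specify a policy by its rates. We simulate a virtual system in which jobs progress at packable rates. The virtual system may contain *dummy* jobs, which only reserve space.

Divide time into frames of length $1/\lambda$. By the lemma, the virtual service in a frame is a mixture of finitely many feasible sets. During the next frame, the real system runs each of these sets for the corresponding time, leaving the dummies' servers idle. Every job finishes at most $2/\lambda$ after its virtual completion.

This is an ordinary preemptive policy, and its $E[N]$ exceeds the virtual value by at most 2. From now on we describe and analyze the virtual system.

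### 3.4 Paced-SRPT

Assume $E[S^2]<\infty$. If $\lambda E[D]<1/2$, Paced-SRPT serves one job at a time, choosing the least remaining duration. Applying (2) to durations gives $E[T]\le2E[D]$.

Now suppose $\lambda E[D]\ge1/2$. Set
$$\eta=\beta\epsilon,\qquad\Psi=\frac{16\Phi}{\beta},\qquad r_-=\frac\eta\lambda,\qquad r_+=\frac{\lambda E[S^2]}{\eta},\qquad\Lambda=\ln\frac{(2+\Phi)(2+\lambda^2E[S^2])}{\eta}.$$
Writing $\kappa$ for a job's cap, we have $\lambda E[S/\kappa]\le\Psi$. Hence
$$\text{the jobs with cap below }x\text{ have load at most }x\Psi. \tag{4}$$

The policy has two parameters, $\theta\in[\epsilon,1)$ and $\kappa_*>0$, which we choose in Lemma 4.9. If $\theta=\epsilon$, all jobs are *small*. Otherwise let $r_*=\min\{r:\epsilon_r\le\theta\}$. Jobs of size below $r_*$ are small, and jobs of size above $r_*$ are *large*. Jobs of size exactly $r_*$ are split by independent coins so that the small jobs have load $1-\theta$.

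On arrival, each job is assigned to one of three groups.

- It is **stray** if its size is outside $[r_-,r_+]$ or its cap is below $\eta/\Psi$.
- If it is not stray, is large, and has cap at least $\kappa_*$, it is **ranked** with probability $1-\beta$, independently of everything else.
- Every other job is **paced**.

Sizes below $r_-$, sizes above $r_+$, and caps below $\eta/\Psi$ each account for load at most $\eta$. So the stray load is at most $3\eta$. The other jobs occupy $L'=O(\Lambda)$ levels, because their widths are at least $\eta/\Psi$.

**Stray jobs.** Let $m_0=\lceil4\Psi\rceil$. When $n$ stray jobs are present, one with cap $\kappa$ receives rate
$$\min\{\kappa,\eta/\Psi\}\cdot\min\{1,m_0/n\}.$$
Each is accompanied by five dummies of the same width and rate. Strays and their dummies use total rate at most $6m_0\eta/\Psi\le30\eta$.

**Paced jobs.** A *class* $c$ consists of the paced jobs of one level with size in $[z_c/2,z_c)$, where $z_c$ is an integer power of two. There are $P=O(\Lambda^2)$ classes of positive load. Let class $c$ have load $\mu_c$ and cap $\kappa_c$.

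A *counter with gain $\gamma$*, fed by a stream of load $\mu\ge2\gamma$, is a real number $Y(t)$ that starts at 0. It jumps up by the size of each job in the stream. It drains at rate $\mu+\gamma$ when positive and at rate $\mu-\gamma$ otherwise, so it may become negative.

Class $c$ feeds a counter $Y_c$ with gain $\theta\mu_c/4$. The class receives rate
$$u_c(t)=(\text{drain rate of }Y_c\text{ at time }t)+\eta\mu_c\ \in\ [\tfrac34\mu_c,\,2\mu_c].$$
This rate is divided equally among $m_c=6+\lceil2\mu_c/\kappa_c\rceil$ slots. Jobs enter the slots in arrival order and stay until they finish. An empty slot holds a dummy.

**Ranked jobs.** The rate available to ranked jobs is
$$u_*(t)=1-31\eta-\sum_cu_c(t).$$
Let $m=\lceil4\theta/\kappa_*\rceil+10L'$. If fewer than $m$ ranked jobs are present, none is served. Otherwise, *select* the $m$ of least remaining size. Skip every level with at most five selected jobs, and divide $u_*$ equally among the other selected jobs.

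The selection is recomputed at ranked arrivals and completions. Between those events it remains a set of $m$ jobs of least remaining size.

**Definition 3.3.** The pair $(\theta,\kappa_*)$ is *admissible* if $\theta=\epsilon$, or if both of the following hold.

- The large jobs with cap below $\kappa_*$ have load at most $\beta\theta$.
- For every $r\ge r_*$, the jobs with cap below $\kappa_*$ and size above $r$ have load at most $\beta\epsilon_r$.

**Lemma 3.4.** *If $(\theta,\kappa_*)$ is admissible, then $0\le u_*(t)\le2\theta$ and the rates are packable at all times.*

*Proof.* The paced load lies between $1-\theta-3\eta$ and $1-\theta+2\beta\theta$. The sum $\sum_cu_c$ is within $\theta/4+\eta$ of that load. Since $\eta\le\beta\theta$, we get $0\le u_*\le2\theta$.

At least $\eta$ of the capacity is unassigned. At each level, at least a fraction $\beta$ of the non-stray load is paced. Therefore
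$$h_\ell\ge\eta+\tfrac34\beta(\sigma_\ell-\epsilon-3\eta)\ge\tfrac34\beta\sigma_\ell,$$
which proves (P1).

Stray and paced jobs satisfy (P2) by construction. When ranked jobs are served, at least $m-5L'\ge m/2$ of them share $u_*$. Each then receives at most $4\theta/m\le\kappa_*$.

Finally, every job with positive rate is one of at least six jobs of the same level and rate. This gives (P3). $\square$

## 4 Paced-SRPT: Order-Optimal Mean Response Time

### 4.1 Summary of Results and Proofs

All results in this section are for the power-of-two setting. The lower bound needs no regularity.

**Theorem 4.1 (Lower bound).** *For every workload with $\rho<1$ and every policy,*
$$E[T]\ge\max\big\{E[T^{\text{SRPT-1}}],\ \tfrac12E[\chi D]\big\}.$$

**Theorem 4.2 (Upper bound).** *For every $(p,\Gamma)$-regular workload with $\rho<1$ and every $\delta\in(0,1]$, the parameters of Paced-SRPT can be chosen so that*
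$$E[T]\le(1+\delta)E[T^{\text{SRPT-1}}]+\frac C\delta E[\chi D]+C'\min\{E[D],1/\lambda\}.$$
*Here $C$ is an absolute constant, and $C'$ depends only on $\delta$, $p$ and $\Gamma$.*

Since $\chi\ge1$, the two theorems give our main result.

**Corollary 4.3.** *There is a constant $C_{p,\Gamma}$ such that every $(p,\Gamma)$-regular workload with $\rho<1$ satisfies*
$$\frac13\le\frac{E[T^{\mathrm{OPT}}]}{E[T^{\text{SRPT-1}}]+E[\chi D]}\le C_{p,\Gamma},$$
*and Paced-SRPT attains the upper bound. Along any sequence of such workloads, the ratio $E[T^{\mathrm{OPT}}]/E[T^{\text{SRPT-1}}]$*

- *stays bounded if and only if $E[\chi D]=O(E[T^{\text{SRPT-1}}])$, and*
- *tends to 1 if $E[\chi D]=o(E[T^{\text{SRPT-1}}])$.*

Because $\Phi<2k$, the last case includes heavy traffic with fixed $k$. It also includes every joint limit with $k=o(N^1)$.

Call a policy *work-conserving* if it never leaves a server idle while a job waits. ServerFilling has this property under any job ordering, including the SRPT and Gittins orderings [1, Lemma 3.1].

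**Theorem 4.4 (The cost of work conservation).** *For every $k=8^j$ with $j\ge2$, there is a workload with $D\equiv1$ for which $E[T^{\mathrm{OPT}}]=O(1)$, while every work-conserving policy has*
$$E[T]\ge k^{1/3}/124-1.$$

Section 4.2 proves Theorem 4.1 and derives Theorem 4.4. Section 4.3 proves Theorem 4.2.

### 4.2 Lower Bounds by Overlap Counting

Fix a policy with $E[N]<\infty$. There are times $t_i\to\infty$ along which $E[N(t_i)]$ is bounded. Write
$$\langle X\rangle=\lim_i\frac1{t_i}\int_0^{t_i}E[X(t)]\,dt,$$
passing to a subsequence so that the finitely many limits we use exist. Then $\langle N\rangle\le E[N]$.

For any $b$, the total remaining duration at time $t_i$ is at most $bN(t_i)$ plus the sum of all arrived durations that exceed $b$. Letting $b$ grow shows that its mean is $o(t_i)$.

For a set $G$ of levels, let $N_G$ count its jobs present and $n_G$ its jobs in service. The previous observation gives
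$$\langle n_G\rangle=a_G:=\lambda E[D;\text{level in }G].$$
In particular, the levels before $j$ leave average capacity $\sigma_j$, and the average idle capacity is $\epsilon$.

**Lemma 4.5 (Overlap counting).** *If $\langle\mathbf 1\{n_G>0\}\rangle\le\tau$, then*
$$\langle N_G\rangle\ge\frac12\Big(\frac{a_G}{\tau}-1\Big).$$

*Proof.* The integral $\int_0^t\binom{n_G}{2}\,ds$ adds up, over pairs of jobs in $G$, the time for which both are in service. Charge each pair to its later arrival. A job of duration $D$ arriving at time $s$ is charged at most $D\,N_G(s^-)$.

Arrivals are Poisson, and their marks are independent of the past. Hence
$$\langle n_G(n_G-1)\rangle\le2a_G\langle N_G\rangle.$$
By Cauchy–Schwarz, $a_G^2\le\tau\langle n_G^2\rangle\le\tau a_G(1+2\langle N_G\rangle)$. $\square$

*Proof of Theorem 4.1.* We already know that $E[N]\ge N^1$. Group the levels by their value of $\chi_\ell$. The group with $\chi=1$ has $\langle N_G\rangle\ge a_G$.

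Consider a group with value $\chi>1$, and let $j\ge1$ be its first level. Then $\chi=w_j/\sigma_j$. The width left free by the levels before $j$ is a multiple of $2w_j$ and averages $\sigma_j$. It is therefore positive during at most a fraction $1/(2\chi)$ of the time, and the group can be served only then. Lemma 4.5 gives
$$\langle N_G\rangle\ge\chi a_G-\tfrac12.$$

Each such $j$ has $2^{-j}>\sigma_j\ge\epsilon$, so there are at most $\log_2(1/\epsilon)$ such groups. Summing over groups and using (2),
$$E[N]\ge\Phi-\tfrac12\log_2(1/\epsilon)\ge\Phi-N^1\ge\Phi-E[N].\qquad\square$$

*Proof of Theorem 4.4.* Let $x=2^{-j}=k^{-1/3}$. Use three job types, all of duration 1:

| Width | Load |
|---|---|
| $1$ | $1/2$ |
| $x$ | $1/2-x-x^2$ |
| $x^3$ (one server) | $x^2$ |

Then $\epsilon=x$, $\chi\equiv1$, and $1/x\le\lambda\le2/x$. By (2), $E[T^{\text{SRPT-1}}]\le1$. The workload is $(3,1)$-regular, so Theorem 4.2 gives $E[T^{\mathrm{OPT}}]=O(1)$.

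Now take a work-conserving policy with $E[N]<\infty$. Let $G$ be the single-server level, so $a_G=1/x$. We bound the fraction of time during which $G$ is served.

Suppose a server is idle at time $t$. Then all jobs are in service, so the total remaining size is at most 1. With probability $e^{-2}$, no width-1 job arrives in $(t,t+4]$. Given that event, the expected work arriving in the interval is at most 2, so the expected unused capacity is at least 1. On average, an interval of length 4 has unused capacity $4x$. Thus some server is idle during at most a fraction $4e^2x$ of the time.

Suppose instead that all servers are busy and $n_G>0$. The other jobs occupy a multiple of $xk=x^{-2}$ servers, so $n_G\ge x^{-2}$. This happens during at most a fraction $a_Gx^2=x$ of the time.

Lemma 4.5 therefore applies with $\tau=31x$. It gives $E[N]\ge\frac12\big(\frac1{31x^2}-1\big)$. The claim follows from $\lambda\le2/x$. $\square$

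### 4.3 Proof of the Upper Bound

Throughout this subsection, $\lambda E[D]\ge1/2$. We begin with a bound on how far a counter can move.

**Lemma 4.6 (Counters).** *Let $Y$ be a counter with gain $\gamma$, fed by a Poisson stream with sizes at most $z$ and second-moment rate $V$. For $0<\zeta\le\gamma$, define*
$$\Omega(t)=\sup_{0\le s\le t}\big[\,|Y(t)-Y(s)|-\zeta(t-s)\big].$$
*Then $E[\Omega(t)]=O\big((z+V/\gamma)\ln(2\gamma/\zeta)\big)$ for every $t$.*

The proof is in Appendix A. For class $c$, let $\Omega_c$ be this quantity with $\zeta=\eta\mu_c$. The class has second-moment rate at most $z_c\mu_c$, so
$$E[\Omega_c(t)]=O(z_c\Lambda/\theta). \tag{5}$$
Let $A_c(s,t)$ be the class-$c$ work arriving in $(s,t]$. By the definition of the counter,
$$\int_s^tu_c=A_c(s,t)-Y_c(t)+Y_c(s)+\eta\mu_c(t-s). \tag{6}$$

**Lemma 4.7 (Stray and paced jobs).** *The mean number of stray and paced jobs is $O(\Psi+\Lambda^3/\theta)$.*

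*Proof.* Measure a stray job's requirement as $S/\min\{\kappa,\eta/\Psi\}$. In these units, strays form a processor-sharing queue with total speed $\min\{n,m_0\}$.

Strays with cap below $\eta/\Psi$ offer this queue load at most $\Psi$. The others offer at most $2\eta\cdot\Psi/\eta=2\Psi$. By the insensitivity of symmetric queues [14, Section 3.3], the stationary number of strays has the law of an M/M/$m_0$ queue with the same offered load. Its utilization is at most $3/4$, so its mean is at most $3\Psi+3$.

Now fix a paced class $c$ and a time $t$. Let $s$ be the earliest time such that all its slots hold real jobs throughout $[s,t]$. Take $s=t$ if a slot holds a dummy at time $t$.

At time $s$ the class has at most $m_c$ jobs, and it uses all of $u_c$ between $s$ and $t$. Its work at time $t$ is therefore at most $m_cz_c+Q_c(t)$, where
$$Q_c(t)=\sup_{0\le s\le t}\Big[A_c(s,t)-\int_s^tu_c\Big].$$
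Every job waiting for a slot has remaining size at least $z_c/2$. So the number of class-$c$ jobs satisfies
$$N_c(t)\le3m_c+2Q_c(t)/z_c. \tag{7}$$
By (6), $Q_c\le\Omega_c$. Sum (7) over the classes, using (5) and $\sum_cm_c\le7P+2\Psi$. $\square$

The next lemma shows that ranked jobs behave almost as they would under SRPT-1. The counters pass the fluctuations of the smaller jobs on to them, with a small error.

**Lemma 4.8 (Ranked jobs).** *If $(\theta,\kappa_*)$ is admissible, the mean number of ranked jobs is at most*
$$(1+64\beta)N^1+O\big(\Lambda^4/\theta+\Lambda\theta/\kappa_*\big).$$

*Proof.* We may assume that ranked jobs occur. Their original sizes lie in $[r_0,r_+]$, where $r_0=\max\{r_*,r_-\}$.

Fix $r\in[r_0,r_+]$. Call a ranked job *relevant* if its remaining size is at most $r$. Let $W_r(t)$ be the total remaining size of the relevant jobs.

*Step 1: a sample-path bound.* Let $s$ be the earliest time such that at least $m$ relevant jobs are present throughout $[s,t]$. Take $s=t$ if fewer than $m$ are present at $t$, in which case $W_r(s)\le mr$.

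Otherwise, just before $s$ there are fewer than $m$ relevant jobs. These jobs, and any ranked jobs being served, all lie in one set of at most $m$ jobs. Allowing for an arrival at $s$, we get $W_r(s)\le(m+1)r$.

Between $s$ and $t$, every selected job is relevant. So all of $u_*$ goes to relevant jobs, and no job becomes relevant through service. Let $A_r$ denote the arriving work of ranked jobs of size at most $r$. Then
$$W_r(t)\le(m+1)r+A_r(s,t)-\int_s^tu_*. \tag{8}$$

*Step 2: the capacity taken by paced jobs.* A paced job of size above $r$ is large. It is paced either because its cap is below $\kappa_*$ or because of its coin. By admissibility, such jobs have total load at most $2\beta\epsilon_r$.

Classes with $z_c>2r$ contain only such jobs. Together they receive rate at most $4\beta\epsilon_r$. For a class with $z_c\le2r$, equation (6) gives
$$\int_s^tu_c\le A_c(s,t)+\Omega_c(t)+2\eta\mu_c(t-s).$$
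Let $A'=A_r+\sum_{z_c\le2r}A_c$. Substituting into (8), and using $\eta\le\beta\epsilon_r$,
$$W_r(t)\le(m+1)r+\sum_{z_c\le2r}\Omega_c(t)+\sup_{0\le s\le t}\big[A'(s,t)-(1-37\beta\epsilon_r)(t-s)\big].$$

*Step 3: expectations.* The process $A'$ is compound Poisson. Its load is at most $1-\epsilon_r+2\beta\epsilon_r$. Its second-moment rate is at most $\lambda E[S^2;S\le r]+4\beta\epsilon_rr$.

Apply (3) with $c-\mu\ge(1-39\beta)\epsilon_r$, and apply (5) to the $O(\Lambda^2)$ classes. Since $(1-39\beta)^{-1}\le1+64\beta$,
$$E[W_r(t)]\le(1+64\beta)f(r)+O(m+\Lambda^3/\theta)\min\{r,r_+\}. \tag{9}$$
This also holds for $r>r_+$, because then $W_r=W_{r_+}$ and $f(r)\ge f(r_+)$.

*Step 4: counting jobs.* At most $m$ ranked jobs have remaining size below $r_0$, because a job can drop below $r_0$ only while it is among the $m$ smallest.

A job of remaining size $x\ge r_0$ contributes $\int_x^\infty xr^{-2}\,dr=1$ to $\int_{r_0}^\infty W_r(t)r^{-2}\,dr$. The number of ranked jobs is therefore at most $m$ plus this integral. Now integrate (9), using (1) and
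$$\int_{r_0}^\infty\frac{\min\{r,r_+\}}{r^2}\,dr=1+\ln\frac{r_+}{r_0}=O(\Lambda).$$
The lemma follows from $m=O(\theta/\kappa_*+\Lambda)$. $\square$

So far we have not used regularity. It enters only in choosing the parameters.

**Lemma 4.9 (Choice of parameters).** *Let the workload be $(p,\Gamma)$-regular, and put $n=N^1+\Phi$. There is an admissible pair $(\theta,\kappa_*)$ with*
$$\Lambda^4/\theta+\Lambda\theta/\kappa_*=O\big(n^{5/6}\ln^4(2+n)\big).$$
*In this lemma and its proof, constants may depend on $p$, $\Gamma$ and $\beta$.*

*Proof.* Choose the time unit so that $d=1$ in case (A), or $E[S]=1$ in case (B). In case (A), note that $\lambda E[w]\le\rho$. In both cases,
$$n\ge\tfrac12,\qquad\lambda\le2n,\qquad\lambda E[S^2]\le\Gamma,\qquad\lambda E[S^p]\le\Gamma.$$

*Step 1: a lower bound on $\epsilon_r$.* Suppose $\epsilon\le1/16$. We find $x\ge1/(4n)$ such that jobs of size at least $x/2$ have load at least $1/4$.

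In case (B), take $x=1$. Jobs of size below $1/2$ carry at most half the load.

In case (A), let $\ell^*$ be the last level with $\sigma_{\ell^*}\ge1/2$, and take $x=w_{\ell^*}$. Jobs of width at least $x$ have load above $1/2$. At least half of that load comes from jobs with $D\ge1/2$. Jobs of width at most $x$ have load $\sigma_{\ell^*}-\epsilon\ge1/4$, so $n\ge\lambda E[D]\ge1/(4x)$.

If $\epsilon_r\le1/8$, then jobs with size in $[x/2,r]$ have load at least $1/8$. Hence $\lambda E[S^2;S\le r]\ge x/16$. By (1),
$$\epsilon_r\ge\frac{x}{32nr}\qquad\text{whenever }\epsilon_r\le1/8. \tag{10}$$

*Step 2: bounding $\Lambda$.* Still assuming $\epsilon\le1/16$, take $r=(\Gamma/\epsilon)^{1/(p-1)}$. Then
$$\epsilon_r\le\epsilon+\Gamma r^{1-p}=2\epsilon.$$
By (10), $256n^2\epsilon r\ge1$. Since $p>2$, this bounds $1/\epsilon$ by a polynomial in $n$. Such a bound is immediate when $\epsilon>1/16$. In all cases, $\Lambda=O(\ln(2+n))$.

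*Step 3: the parameters.* Let $n_0$ be a sufficiently large constant. If $n\le n_0$ or $\epsilon\ge n^{-5/6}$, take $\theta=\epsilon$ and $\kappa_*=1$. This pair is admissible, and Step 2 gives the claimed bound.

Otherwise take
$$\theta=n^{-5/6}\le\tfrac1{16},\qquad\kappa_*=n^{-5/3}.$$
The claimed bound again follows from Step 2, so only admissibility remains. Call a job *slow* if its cap is below $\kappa_*$. By (4), slow jobs have load at most $\kappa_*\Psi=O(n^{-2/3})$.

In case (B), being slow is independent of size and has probability $O(n^{-2/3})\le\beta$. Both admissibility conditions follow.

In case (A), let $V_{\rm slow}$ be the second-moment rate of the slow jobs. Then
$$V_{\rm slow}\le\Gamma\sum_{\ell\text{ slow}}\rho_\ell w_\ell=O(\kappa_*)\sum_{\ell\text{ slow}}\rho_\ell\chi_\ell .$$
Splitting the maximum that defines $\chi_\ell$ at $\ell^*$ gives $\chi_\ell\le2+x/\sigma_\ell$. Also,
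$$\sum_\ell\frac{\rho_\ell}{\sigma_\ell}\le\sum_\ell\ln\frac{\sigma_\ell}{\sigma_{\ell+1}}=\ln\frac1\epsilon=O(\ln n).$$
Using $x\ge1/(4n)$, we obtain
$$V_{\rm slow}=O\big(n^{-7/3}+xn^{-5/3}\ln n\big)=O(xn^{-4/3}).$$

For $r\ge r_*$ we have $\epsilon_r\le\theta$, so (10) applies. Slow jobs of size at least $r$ therefore have load at most
$$V_{\rm slow}/r=O(n^{-1/3})\,\epsilon_r\le\beta\epsilon_r.$$
This gives the second admissibility condition. Taking $r=r_*$ gives the first. $\square$

*Proof of Theorem 4.2.* If $\lambda E[D]<1/2$, then $E[T]\le2E[D]$ and we are done. Otherwise set $\beta=\delta/100$ and use the parameters of Lemma 4.9.

Lemmas 4.7 and 4.8, together with the cost of at most 2 for replaying the virtual schedule, give
$$E[N]\le(1+64\beta)N^1+O(\Phi/\beta)+O\big(\Lambda^4/\theta+\Lambda\theta/\kappa_*\big).$$
By Lemma 4.9, the last term is sublinear in $N^1+\Phi$. It is therefore at most $\beta(N^1+\Phi)+C''$, where $C''$ depends only on $\delta$, $p$ and $\Gamma$.

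Divide by $\lambda$, and note that $1/\lambda\le2\min\{E[D],1/\lambda\}$. $\square$

## 5 Irregular Workloads

### 5.1 A polylogarithmic guarantee

Without regularity, the largest jobs may be too narrow to absorb the fluctuations of all the others. We can instead pass fluctuations along a chain of classes of increasing size.

**Theorem 5.1.** *In the power-of-two setting, suppose $\rho<1$ and $E[S^2]<\infty$. There is an explicit policy with*
$$E[T]=O(\Lambda_0^7)\big(E[T^{\text{SRPT-1}}]+E[\chi D]\big),\qquad\text{where }\Lambda_0=\ln\frac{2E[S^2]}{(1-\rho)E[S]^2}.$$
*By Theorem 4.1, this policy is within a factor $O(\Lambda_0^7)$ of optimal for every $k$.*

*Proof.* As before, we may assume $\lambda E[D]\ge1/2$. Take $\beta=1/100$. Treat stray jobs as in Section 3.4, and pace all other jobs, using the same classes and slots. Only the class rates change.

*The rates.* Number the classes $1,\dots,P$ by nondecreasing $z_c$. Put $\mu_{P+1}=\epsilon$ and $\nu_c=\max_{i>c}\mu_i$. Call class $c$ an *anchor* if $\mu_c>\nu_c$.

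Counter $c$ is fed by classes $1,\dots,c$ if $c$ is an anchor, and by class $c$ alone otherwise. Its gain is
$$\gamma_c=\frac{\min\{\mu_c,\nu_c\}}{4P}.$$
Let $v_c(t)$ be its drain rate. Put $\zeta_c=\eta\gamma_c$, and define $\Omega_c$ as in Lemma 4.6 with $\zeta=\zeta_c$.

For an anchor $c$, let $I_c=\{b,\dots,c-1\}$, where $b$ is the previous anchor, or $b=1$ if there is none. The counters in $I_c$ are together fed by classes $1,\dots,c-1$, each exactly once. For other classes, let $I_c$ be empty. Set
$$u_c=v_c+\zeta_c-\sum_{i\in I_c}(v_i-\zeta_i).$$

*The rates are packable.* The last index attaining $\nu_i$ is either an anchor or $P+1$. Hence $\nu_i=\mu_c$ for every $i\in I_c$. All gains appearing in $u_c$ are therefore at most $\mu_c/(4P)$, and $\frac34\mu_c\le u_c\le2\mu_c$.

In $\sum_cu_c$, the drain rates of the counters in $\bigcup_cI_c$ cancel. The remaining counters are together fed by every class once, and each has $\nu_i=\epsilon$. So
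$$\sum_cu_c\le\rho+\epsilon/4+\eta\le1-31\eta.$$
Conditions (P1)–(P3) now follow as in Lemma 3.4.

*The number of jobs.* By construction, $Q_c\le\Omega_c+\sum_{i\in I_c}\Omega_i$. The sets $I_c$ are disjoint, and $z_i\le z_c$ for $i\in I_c$. So (7) bounds the number of paced jobs by
$$3\sum_cm_c+4\sum_c\Omega_c/z_c.$$

Let $V_c$ be the second-moment rate feeding counter $c$. If $c$ is not an anchor, then $V_c/\gamma_c\le4Pz_c$. If $c$ is an anchor, then
$$\epsilon_{z_c}\le\epsilon+3\eta+\sum_{c<i\le P}\mu_i\le2P\nu_c.$$
By (1), $V_c\le2\epsilon_{z_c}z_cN^1$, and so $V_c/\gamma_c\le16P^2z_cN^1$. Lemma 4.6 now gives
$$E[N]=O\big(\Phi+P^3\Lambda(1+N^1)\big)=O\big(\Phi+\Lambda^7(1+N^1)\big).$$

Finally, $\Lambda=O(\Lambda_0+\ln(2+\Phi))$. If $\Phi\le\epsilon^{-2}$, then $\Lambda=O(\Lambda_0)$, and $\Phi\ge1/2$ finishes the proof. Otherwise (2) gives $1+N^1\le\sqrt\Phi$, so $\Lambda^7(1+N^1)=O(\Lambda_0^7\Phi)$. $\square$

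### 5.2 Some regularity is needed

**Theorem 5.2.** *There are power-of-two workloads with $E[S^2]\le4E[S]^2$ for which*
$$\frac{E[T^{\mathrm{OPT}}]}{E[T^{\text{SRPT-1}}]+E[\chi D]}$$
*is arbitrarily large.*

*Proof.* Let $x=2^{-j}$ and $k=x^{-2}$. Wide jobs have width $x$, size 1, and load $1-x$. Narrow jobs have width $x^2$, size $1/x$, and load $x-x^2$.

Then $\epsilon=x^2$, $\lambda\le1$, and $\lambda E[S^2]\le2$, which gives the moment bound. Also $\chi\equiv1$ and $\Phi\le2/x$. Splitting the integral in (1) at $1$ and $1/x$ gives $N^1\le1/2+2/x$. Thus $N^1+\Phi\le5/x$.

Fix $M$, and suppose some policy has $E[N]\le M/x$. In the averages of Section 4.2, at most $2M/x$ jobs are present at least half the time. Start from such a time, and consider the next $x^{-2}$ time units. Each job already present can receive at most one unit of work in this interval.

With probability at least $1/e$, no narrow job arrives. The number of wide arrivals is an independent Poisson variable with mean $x^{-2}-x^{-1}$. By the central limit theorem, it is below $x^{-2}-(2M+1)/x$ with probability bounded away from zero as $x\to0$.

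Hence, with probability at least some $c_M>0$, capacity $1/x$ goes unused in the interval. The average unused capacity in an interval of this length is $\epsilon x^{-2}=1$. So $c_M/(2x)\le1$, which fails for small $x$. $\square$

## 6 Conclusion

For regular power-of-two workloads with known durations and free preemption, two quantities determine the optimal mean response time up to a constant factor. One is the response time of the pooled SRPT queue. The other is the mean duration, weighted by the packing slowdown. Work-conserving policies can miss this optimum by a polynomial factor in $k$, while Paced-SRPT attains its order at every load and scale.

Our constants are large. Paced-SRPT uses the workload distribution and preempts often, and we make no claim about its performance at practical parameter values.

Three questions remain open. Theorem 4.1 also applies when durations are unknown, but our upper bounds do not. For irregular workloads, Theorems 5.1 and 5.2 leave a gap. Finally, we do not know what replaces $\chi$ for needs outside the settings treated here.

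## Appendix A: Proof of Lemma 4.6 (Counters)

Let $A$ be the stream's arriving work and $\mu$ its load. Put $M(t)=A(0,t)-\mu t$ and $b=z+V/\gamma$.

Consider the last time up to $t$ at which $Y$ crossed zero, or time 0 if there was no crossing. Just after that time, $|Y|\le z$. From then on, the gain pushes $Y$ toward zero at rate $\gamma$. Therefore
$$|Y(t)|\le z+\sup_{0\le s\le t}\big[\,|M(t)-M(s)|-\gamma(t-s)\big]. \tag{11}$$

Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$E\big[e^{\pm M(t)/b}\big]\le e^{tV/b^2}\le e^{\gamma t/b}.$$
For a fixed time $u\ge0$, define
$$G(u)=\sup_{s\ge0}\big[\,|M(s)-M(u)|-\gamma|s-u|\,\big].$$
Apply the maximal inequality for nonnegative supermartingales with both signs, forward and backward in time from $u$. This gives $P(G(u)>y)\le4e^{-y/b}$.

By (11) and the triangle inequality, $|Y(s)|\le2G(u)+3b$ whenever $|s-u|\le b/\gamma$.

Now fix $t$. For each integer $j\ge0$ with $jb/\gamma\le t$, let $G_j=G(t-jb/\gamma)$. Covering $[0,t]$ by intervals of length $b/\gamma$ gives
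$$\Omega(t)\le6b+2G_0+\max_j\big[2G_j-j\zeta b/\gamma\big].$$
By a union bound, the maximum exceeds $y\ge0$ with probability at most
$$\sum_{j\ge0}4e^{-y/(2b)-j\zeta/(2\gamma)}\le12\,\frac{\gamma}{\zeta}\,e^{-y/(2b)}.$$
Its mean is therefore at most $2b\big(1+\ln(12\gamma/\zeta)\big)$. Since $E[G_0]\le4b$, the lemma follows. $\square$

## Appendix B: Server Needs That Do Not Divide $k$

Let $k$ and the needs be arbitrary. Call a workload *$\alpha$-graded* if every need $i\ge2$ that occurs satisfies
$$\frac ik\le\alpha\big(1-\lambda E[S;K>i/2]\big).$$
For example, this holds if single-server jobs bring load at least $\sigma$ and no job needs more than $\alpha\sigma k$ servers. The condition does not require needs to be small compared with $(1-\rho)k$.

**Theorem B.1.** *Let $\delta\in(0,1]$. Suppose the workload has $\rho<1$ and is $(p,\Gamma)$-regular and $(\delta/3200)$-graded. Then the bound of Theorem 4.2 holds with $\chi\equiv1$. Consequently,*
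$$E[T^{\mathrm{OPT}}]=\Theta\big(E[T^{\text{SRPT-1}}]+E[D]\big),$$
*with constants depending only on $p$ and $\Gamma$.*

*Proof.* Both $E[T^{\text{SRPT-1}}]$ and $E[D]$ are lower bounds for every policy. The workload is also $(1/3200)$-graded, so the second claim follows from the first with $\delta=1$.

Set $\beta=\delta/100$ and $L=\lceil\log_2k\rceil$. Let level $\ell$ contain the needs in $(2^{L-\ell-1},2^{L-\ell}]$. Put $w_\ell=2^{L-\ell}/k$ and $\chi_\ell=1$. A level-$\ell$ job then has width in $(w_\ell/2,w_\ell]$, and level $L$ consists of the single-server jobs.

Define Paced-SRPT as before, giving each dummy a width that occurs at its level. We still have $\lambda E[S/\kappa]\le\Psi$, so Lemmas 3.4, 4.7 and 4.8 hold unchanged. In case (A) of Lemma 4.9, take $x=w_{\ell^*}/2\ge1/(8n)$. This affects only constants.

It remains to replace Lemma 3.2. By grading and (P1), every level $\ell<L$ that occurs satisfies
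$$w_\ell\le\frac{\beta\sigma_{\ell+1}}{16}\le\frac{h_{\ell+1}}8. \tag{12}$$
Let $p_i$ be job $i$'s rate divided by its width. By (P2), $p_i\le1/2$.

We again choose jobs level by level. Write the free width before level $\ell$ as $H_\ell=h_\ell+e_\ell$, with $e_0=0$. We maintain
$$E[e_\ell]=0,\qquad|e_\ell|\le h_\ell/2.$$

For $\ell<L$, put $\phi=1-h_{\ell+1}/h_\ell$. Given $e_\ell$, use the rounding fact of Section 3.3 to include each job $i$ of this level with probability
$$p_i\big(1+(2-\phi)e_\ell/h_\ell\big)\in[0,1].$$
The overall inclusion probability is $p_i$. The conditional mean width is $\phi h_\ell+\phi(2-\phi)e_\ell$. Hence
$$e_{\ell+1}=(h_{\ell+1}/h_\ell)^2e_\ell+\xi_\ell,$$
where the rounding error $\xi_\ell$ has mean zero and $|\xi_\ell|\le w_\ell$. The error vanishes at levels that do not occur.

Unrolling the recursion gives
$$|e_\ell|\le\sum_jw_j\,(h_\ell/h_{j+1})^2,$$
where the sum is over the levels $j<\ell$ that occur. The terms with $w_j\le h_\ell/8$ are at most $w_j$ each, so they total at most $h_\ell/4$. By (12), each other term is at most $h_\ell^2/(64w_j)$, and these also total at most $h_\ell/4$. Thus $|e_\ell|\le h_\ell/2$. In particular, the chosen jobs always fit.

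At level $L$, include job $i$ with probability $p_iH_L/h_L\le3/4$. The conditional mean width is at most $H_L$. All these jobs have width $1/k$, and $H_L$ is a multiple of $1/k$, so the rounded set fits as well. $\square$
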